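# Solving DAG Attractor Networks: General Solutions, Decision Times and Basins of Attraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial threshold-linear network (CTLN) derived from a directed acyclic graph (DAG) models a decision-making circuit. Each sink supports an attractor, and the rest of the graph shapes the basins of attraction. Sadiq solved the linear systems that make up such a network under three hypotheses: a combinatorial condition on the active subgraph, diagonalizability, and simple roots of a certain polynomial. Joining these solutions into trajectories and basins was left open.

In Chapter 2, we remove all three hypotheses. We then treat the nonlinear network, with uniform input $\theta$ and fixed parameters $0<\varepsilon<\delta/(1+\delta)$. Let the DAG have $n$ vertices and maximum path length $m\ge1$. In Chapter 3, we prove that every trajectory starting in $[0,\theta]^n$ reaches a terminal region within time $O(m\log(2n/m))$. There all non-sinks stay off, and a linear readout identifies the limit. In Chapter 4, we show that this order is attained for every $1\le m<n$. In Chapter 5, we deduce that on each bounded set the basins are preimages of polyhedral cones under a single time-$t$ map. We also compute their exact relative volumes near the saddle supported on all sinks.

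# Chapter 1 | Introduction

A circuit that chooses between alternatives has to commit to one of them at some point. In an attractor model, the alternatives are stable fixed points, and the bias toward each is measured by its basin of attraction. Membership in a basin is a statement about infinite time, so a formula that describes a trajectory for a while need not reveal the choice.

**Question:** Can the dynamics of a decision-making network be solved all the way to the decision, and how long can that take?

## 1.1 DAG CTLNs and Their Chambers

Let $G$ be a DAG on $[n]=\{1,\dots,n\}$, with $A_{ij}=1$ if $j\to i$ and $A_{ij}=0$ otherwise. Fix $\theta,\delta>0$ and $0<\varepsilon<\delta/(1+\delta)$, and write

$$a=1+\delta,\qquad c=\varepsilon+\delta,\qquad \gamma=c/a.$$

Thus $\varepsilon<\min(1,\delta)$ and $a-c=1-\varepsilon$. The CTLN of $G$ [2, 3] is

$$\dot x=-x+[y]_+,\qquad y=Wx+\theta\mathbf 1,\qquad W=aI+cA-a\mathbf 1\mathbf 1^T.$$

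The diagonal of $W$ is zero, and its other entries are $-1+\varepsilon$ or $-1-\delta$.

We call neuron $i$ **on** if $y_i>0$ and **off** otherwise. The chamber $R_\sigma$ consists of the states where exactly the neurons of $\sigma$ are on. There the network agrees with a linear system $L_\sigma$.

The fixed points are indexed by the nonempty sets $\tau$ of sinks [3]:

$$x^*_\tau=\frac{\theta}{a|\tau|-\delta}\,\mathbf 1_\tau .$$

The stable ones have $|\tau|=1$. We write $\mathcal B_\tau$ for the set of initial conditions converging to $x^*_\tau$.

## 1.2 From Chamber Solutions to Basins

Sadiq [1, Theorem 6, Chapters 4 and 7] expressed the general solution of $L_\sigma$ through polynomials counting paths in $G|_\sigma$. That theorem assumes the following.

1. $G|_\sigma$ is *analytic*. This means that the vectors $e_i-e_j$, over pairs with identical out-neighbors, span a space of dimension $|\sigma|-m-1$, where $m$ is the maximum path length of $G|_\sigma$.
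2. $(-I+W)|_\sigma$ is diagonalizable.
3. A polynomial $f$, recalled in Chapter 2, has distinct roots.

Two disjoint edges already violate the first two conditions. A trajectory may also visit many chambers, and full basins are determined in [1] only for two neurons.

On the nonlinear side, Lienkaemper [4, Theorem 10.2] proved that trajectories of a DAG CTLN converge to fixed points. Her proof uses local Lyapunov functions and graphical domination [5]. To our knowledge, no bound on the transient in terms of $n$ and $m$ was known.

## 1.3 Summary of Results

Chapter 2 solves every chamber. Chapters 3 and 4 determine how long the chamber solutions may have to be followed, and Chapter 5 applies this to basins. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\varepsilon$ and $\delta$.

### Major Original Contributions

- Theorem 1 solves $L_\sigma$ and its initial value problem for every DAG and every input vector, without hypotheses 1–3.
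- Theorems 2 and 3 are the main results. For uniform input and $1\le m<n$, they show that the worst-case time to reach the terminal region from $[0,\theta]^n$ is $\Theta(m\log(2n/m))$. In particular, it is $O(n)$ for every DAG.
- Corollary 2 describes the decision boundaries. Theorem 4 shows that the linear approximation near the saddle, conjectured in [1, Chapter 5], is exact.

# Chapter 2 | General Solutions of $L_\sigma$ for Arbitrary DAGs

The system $L_\emptyset$ is $\dot x=-x$, so fix a nonempty $\sigma$. In this chapter, $A$ and $m$ denote the adjacency matrix and maximum path length of $G|_\sigma$, and the input is an arbitrary vector $\vec\theta$.

For $l\notin\sigma$ we have $x_l(t)=e^{-t}x_l(0)$. What remains is

$$\dot x_\sigma=Mx_\sigma+\vec\theta_\sigma+e^{-t}b,\qquad M=\delta I+cA-a\mathbf 1\mathbf 1^T,\tag{2.1}$$

where $b_i=\sum_{l\notin\sigma}W_{il}x_l(0)$.

**Definition 1** (following [1]). Let $Q(z)=\sum_{j=0}^m z^jA^j=(I-zA)^{-1}$. The **localized path polynomials** are the entries of $p(z)=Q(z)\mathbf 1$. Those of the reversed graph are the entries of $\tilde p(z)=Q(z)^T\mathbf 1$. Their common sum is

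$$N(z)=\sum_{j=0}^m n_jz^j,$$

where $n_j=\mathbf 1^TA^j\mathbf 1$ counts paths of length $j$.

Put $\alpha=\alpha(\lambda)=c/(\lambda-\delta)$, and define

$$f(\lambda)=(\lambda-\delta)^{m+1}+a\sum_{j=0}^m n_jc^j(\lambda-\delta)^{m-j},$$

$$\Gamma(\lambda)=\frac{Q(\alpha)}{\lambda-\delta}-\frac{a(\lambda-\delta)^{m-1}}{f(\lambda)}\,p(\alpha)\tilde p(\alpha)^T,$$

$$Z=\{\zeta\in\mathbb C^\sigma:\ \mathbf 1^TA^j\zeta=0\text{ for }0\le j\le m\}.$$

Up to sign, $f$ is the polynomial of [1]. Note that $f(\delta)=an_mc^m\ne0$.

**Theorem 1.** *Let $G$ be any DAG and $\sigma\neq\emptyset$. Let $\lambda_k$ be the distinct roots of $f$, with multiplicities $\nu_k$. The general solution of (2.1) is*

$$x_\sigma(t)=\sum_k\sum_{r<\nu_k}\beta_{k,r}\,\partial_\lambda^r\big[e^{\lambda t}p(\alpha)\big]_{\lambda=\lambda_k}+e^{\delta t}\sum_{j=0}^m\frac{(ct)^j}{j!}A^j\zeta+x^{\rm p}(t),\tag{2.2}$$

*where $\beta_{k,r}\in\mathbb C$, $\zeta\in Z$, and*

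$$x^{\rm p}(t)=\operatorname*{Res}_{\lambda=0}\frac{e^{\lambda t}\,\Gamma(\lambda)\vec\theta_\sigma}{\lambda}+\operatorname*{Res}_{\lambda=-1}\frac{e^{\lambda t}\,\Gamma(\lambda)b}{\lambda+1}.$$

*For a given initial condition, let $w=x_\sigma(0)-x^{\rm p}(0)$. Then*

$$\beta_{k,r}=-\frac a{r!}\operatorname*{Res}_{\lambda=\lambda_k}\frac{(\lambda-\lambda_k)^r(\lambda-\delta)^{m-1}\,\tilde p(\alpha)^Tw}{f(\lambda)},$$

*and $\zeta$ is obtained by setting $t=0$ in (2.2).*

## 2.1 Generalized Eigenvectors of $L_\sigma$

The linear algebra has two precedents. Frahm, Chepelianskii and Shepelyansky [6] used the analogue of the space $K$ below for a rank-one update of a nilpotent Google matrix. It is also known that a generic rank-one update removes one largest Jordan block [7, 8]. The next lemma shows that the particular update $\mathbf 1\mathbf 1^T$ behaves in this way for every DAG.

**Lemma 1.** *Let $K=\operatorname{span}\{A^j\mathbf 1:0\le j\le m\}$. Then $\dim K=m+1$ and $\mathbb C^\sigma=K\oplus Z$. Both summands are $A$-invariant, and $M=\delta I+cA$ on $Z$.*

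*Proof.* The vector $\sum_s\xi_sA^s\mathbf 1$ lies in $Z$ exactly when $\sum_s n_{r+s}\xi_s=0$ for $0\le r\le m$. The matrix $(n_{r+s})$ vanishes below its antidiagonal, whose entries equal $n_m>0$. It is therefore invertible.

It follows that the vectors $A^s\mathbf 1$ are independent and $K\cap Z=0$. Since $Z$ has codimension at most $m+1$, the sum is the whole space. Invariance follows from $A^{m+1}=0$, and the last claim follows from $\mathbf 1^T\zeta=0$. ∎

**Lemma 2.** *Let $u(\lambda)=p(\alpha(\lambda))$. The vectors $u^{(r)}(\lambda_k)/r!$, for $0\le r<\nu_k$, form a Jordan chain of $M$ for $\lambda_k$.*

*Proof.* From $(I-\alpha A)p(\alpha)=\mathbf 1$ we get

$$(\lambda I-M)u(\lambda)=\big(\lambda-\delta+aN(\alpha)\big)\mathbf 1=\frac{f(\lambda)}{(\lambda-\delta)^m}\mathbf 1.\tag{2.3}$$

Differentiating $r<\nu_k$ times at $\lambda_k$ gives $(M-\lambda_kI)u^{(r)}=ru^{(r-1)}$, with right side zero for $r=0$. Finally, $u(\lambda_k)\ne0$ because its entry at a source is $1$. ∎

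**Corollary 1.** *The matrix $M$ has one Jordan block at each $\lambda_k$, of size $\nu_k$. Its block sizes at $\delta$ are those of $A$, with one block of size $m+1$ removed. In particular, $M$ is diagonalizable if and only if $f$ has simple roots and $\operatorname{rank}A=m$.*

*Proof.* The chains account for $m+1$ dimensions at eigenvalues other than $\delta$. The space $Z$ accounts for the remaining dimensions, at $\delta$. On $K$, the matrix $A$ is a single Jordan block of size $m+1$ and rank $m$. ∎

## 2.2 The Initial Value Problem

*Proof of Theorem 1.* Apply the Sherman–Morrison formula to

$$\lambda I-M=(\lambda-\delta)(I-\alpha A)+a\mathbf 1\mathbf 1^T.$$

It gives $(\lambda I-M)^{-1}=\Gamma(\lambda)$. Hence, for any number $\mu$ and vector $g$,

$$\Big(\frac d{dt}-M\Big)\operatorname*{Res}_{\lambda=\mu}\frac{e^{\lambda t}\Gamma(\lambda)g}{\lambda-\mu}=\operatorname*{Res}_{\lambda=\mu}\frac{e^{\lambda t}g}{\lambda-\mu}=e^{\mu t}g.$$

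So $x^{\rm p}$ solves (2.1), and $x_\sigma-x^{\rm p}=e^{tM}w$.

Decompose $w$ into generalized eigenspaces. By Lemma 1 and Corollary 1, its component at $\delta$ is some $\zeta\in Z$, which evolves as $e^{\delta t}e^{ctA}\zeta$.

The component of $e^{tM}w$ at $\lambda_k$ is $\operatorname{Res}_{\lambda_k}e^{\lambda t}\Gamma(\lambda)w$. The first term of $\Gamma$ is holomorphic at $\lambda_k$. Expanding $e^{\lambda t}p(\alpha)$ in a Taylor series in the second term gives the stated $\beta_{k,r}$.

Conversely, multiply (2.3) by $e^{\lambda t}$ and differentiate in $\lambda$. This shows that each term of the first sum in (2.2) solves the homogeneous equation. The second sum does so by Lemma 1. ∎

**Remark 1.** If $f(0)f(-1)\ne0$, then $x^{\rm p}=\Gamma(0)\vec\theta_\sigma+e^{-t}\Gamma(-1)b$. Under hypotheses 1–3, (2.2) then takes the form found in [1]. The residues also cover resonances, such as the term $te^{-t}$ that occurs when $|\sigma|=1$.

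**Example.** Take the disjoint edges $3\to1$ and $4\to2$, with $\sigma=[4]$. Here $Z$ is spanned by $e_1-e_2$ and $e_3-e_4$, and $A$ maps the second vector to the first. For uniform input,

$$x_1(t)-x_2(t)=e^{\delta t}\big[x_1(0)-x_2(0)+ct\,(x_3(0)-x_4(0))\big].$$

# Chapter 3 | Joining the Chambers: The Decision Time

From now on the input is $\theta\mathbf 1$, and $A$, $m$ and $N$ refer to the whole graph $G$. Write

$$v=[y]_+,\qquad P=\sum_iv_i,\qquad H=aP-\theta,\qquad U=a\sum_ix_i-\theta .$$

**Definition 2.** The **score** of a sink $i$ is

$$q_i(x)=x_i+\gamma\sum_{j\to i}x_j.$$

The **terminal region** $\mathcal T$ is the closed set of states where $H\ge0$ and every non-sink is off. The **decision time** $T$ of a trajectory is the first time $t\geq0$ at which it lies in $\mathcal T$.

The decision time differs from the time needed to approach an attractor, which is unbounded near a decision boundary.

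**Theorem 2.** *Consider the CTLN of a DAG with $n$ vertices and maximum path length $m$. Let $x(0)\in\mathbb R^n$ and $S=\|Wx(0)\|_\infty/\theta$.*

*(a) The decision time satisfies*

$$T\le2\log(1+S)+1+\frac1\delta+\frac m\varepsilon\big(10+4\log(an)\big).$$

*The set $\tau$ of sinks with the highest score is constant for $t\ge T$, and $x(t)\to x^*_\tau$. The forward trajectory consists of finitely many arcs, each solving one system $L_\sigma$.*

*(b) If $x(0)\ge0$ and $m\ge1$, then*

$$T\le2\log(1+S)+O\big(m\log(2n/m)\big).$$

*In particular, $T=O(m\log(2n/m))$ for $x(0)\in[0,\theta]^n$.*

## 3.1 The Dynamics of the Inputs

We pass between firing rates and inputs in the standard way [9]. Set $\phi(s)=\max(-s,\delta s)$, so that $\phi(s)\ge\varepsilon|s|$. Direct computation gives

$$y_i=ax_i+c(Ax)_i-U,\qquad \dot y_i=\phi(y_i)+c(Av)_i-H,\qquad \dot U=-U+H.\tag{3.1}$$

The network is thus feedforward apart from one common inhibitory signal. We first bound that signal from below. Related bounds on the total firing rate appear in [4, Chapter 9].

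**Lemma 3.** *The condition $H\ge0$ is forward invariant. For $t\ge t_0:=2\log(1+S)+1+1/\delta$,*

$$H\ge\eta:=\frac{\delta\theta}{2an}\qquad\text{and}\qquad\|y\|_\infty\le4an\theta .$$

*Proof.* The function $P$ is locally Lipschitz. For almost every $t$, with $\sigma$ the set of neurons that are on,

$$\dot P=\delta P-|\sigma|H+c\sum_{i\in\sigma}(Av)_i.\tag{3.2}$$

If $P>0$ and $H\le0$, then $\dot P\ge\delta P-H=\theta-P\ge\delta\theta/a$. So $H\ge0$ is invariant, and it is reached within time $1/\delta$ from any state with $P>0$.

As long as $P$ has been zero, $y=\theta\mathbf 1+e^{-t}Wx(0)$. Hence $P>0$ at some time no later than $\log(1+S)$. Once $H\ge0$, (3.2) gives $\dot H\ge\delta\theta-anH$. Therefore $H\ge\eta$ from one time unit later.

For the second bound, use

$$y(t)=\theta\mathbf 1+e^{-t}Wx(0)+\int_0^te^{-(t-s)}Wv(s)\,ds .$$

The entries of $W$ lie in $[-a,0]$, so $v_j\le\theta(1+Se^{-t})$. Substituting this back gives

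$$|y_i|\le\theta(1+Se^{-t})+an\theta(1+Ste^{-t}).$$

Since $te^{-t}\le e^{-t/2}$, this is at most $4an\theta$ for $t\ge2\log(1+S)$. ∎

**Lemma 4.** *Suppose $V\subseteq[n]$ contains all in-neighbors of its members. If $H\ge0$ and all of $V$ is off at some time, then all of $V$ stays off.*

*Proof.* Induct along a topological order. If the in-neighbors of $j$ stay off, then $\dot y_j\le\phi(y_j)$. Since $\phi$ is Lipschitz and $\phi(0)=0$, the inequality $y_j\le0$ persists. ∎

## 3.2 The Terminal Region

**Proposition 1.** *The region $\mathcal T$ is forward invariant. Along a trajectory in $\mathcal T$, the set $\tau$ of highest-scoring sinks is constant. The trajectory eventually stays in $R_\tau$, and it converges to $x^*_\tau$.*

*Proof.* Invariance follows from Lemmas 3 and 4. In $\mathcal T$, the inputs of all sinks solve the same scalar equation

$$\dot s=\phi(s)-H(t).$$

By uniqueness, equalities and strict inequalities among them persist. The same holds for the scores, because $y_i-y_l=a(q_i-q_l)$.

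Since $P\ge\theta/a$, the sinks of $\tau$ are always on. Suppose a sink $l\notin\tau$ stayed on forever. Then $y_i-y_l$ would grow like $e^{\delta t}$ for $i\in\tau$, contradicting Lemma 3. So $l$ turns off, and it stays off by Lemma 4.

Eventually exactly $\tau$ is on. Its common input then solves $\dot s=\theta-(a|\tau|-\delta)s$. Together with $\dot x=-x+v$, this gives the limit. ∎

## 3.3 Turning Off One Layer at a Time

The **height** of a vertex is the length of the longest path starting from it. Sinks have height $0$, and height strictly decreases along edges.

The next lemma compares a source with one of its targets. This is the domination idea of [4, 5], which Lemma 3 makes quantitative.

**Lemma 5.** *Let $j$ be a non-sink whose in-neighbors are all off for $t\ge t_1$, where $t_1\ge t_0$. Then $j$ is off for $t\ge t_1+\Delta$, where*

$$\Delta=\frac{10+4\log(an)}{\varepsilon}.$$

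*Proof.* For $t\ge t_1$ we have $\dot y_j=\phi(y_j)-H$. Put $\beta=\eta/(2\delta)=\theta/(4an)$. If $0\le y_j\le\beta$, then $\dot y_j\le-\eta/2$. So once $y_j\le\beta$, neuron $j$ is permanently off within time $1/\delta$.

Choose an edge $j\to k$ and let $D=y_k-y_j$. While $y_j>\beta$,

$$\dot D\ge\phi(y_k)+(c-\delta)y_j\ge\varepsilon(|y_k|+y_j)\ge\varepsilon\max(|D|,\beta).$$

Since $|D|\le8an\theta$, this can last for time at most

$$\frac1\varepsilon\int_{-8an\theta}^{8an\theta}\frac{dD}{\max(|D|,\beta)}=\frac2\varepsilon\big(1+\log(32a^2n^2)\big).$$

Adding $1/\delta<1/\varepsilon$ gives at most $\Delta$. ∎

We also need to exclude infinitely many switches in finite time. This is a case of the non-Zeno property of Camlibel, Pang and Shen [10], and we include a short proof.

**Lemma 6.** *On a compact time interval, a trajectory changes chamber finitely often.*

*Proof.* For a real formal power series $g(s)$, let $[g]_+=g$ if its first nonzero coefficient is positive, and let $[g]_+=0$ otherwise. The coefficient of $s^r$ in $[g]_+$ depends only on the coefficients of $g$ up to order $r$.

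Fix $t$ and a sign. Recursion on coefficients gives a formal solution of

$$\pm\, d\hat x/ds=-\hat x+[W\hat x+\theta\mathbf 1]_+,\qquad\hat x(0)=x(t).$$

Let $\sigma$ index the entries of $W\hat x+\theta\mathbf 1$ whose first nonzero coefficient is positive. Then $\hat x$ is the Taylor series of a solution of $L_\sigma$, run forward or backward, so it converges.

This solution lies in $R_\sigma$ for small $s>0$, and by uniqueness it equals $x(t\pm s)$ there. The chamber is therefore constant just before and just after each time. Compactness finishes the proof. ∎

## 3.4 A Bound from the Path Polynomials

Lemma 5 spends time of order $\log n$ on each layer, which is wasteful in a deep graph. To do better, we compare two estimates of the accumulated inhibition. If high vertices remain on, it must be small. If it is small, a weighted sum of firing rates along some path grows exponentially.

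Let $V_d$ be the set of vertices of height at least $d$, and put

$$\rho=\frac{\varepsilon}{2c},\qquad\kappa=\frac{\varepsilon^2}{4c},\qquad z_0=\frac{3c}{\kappa}.$$

Then $\kappa<\rho<1<z_0$ and $(1-\rho)(\delta+c\rho)=\delta+\kappa$.

**Proposition 2.** *Let $n\ge2$ and $x(0)\ge0$. There is a positive integer $d=O(\log n)$ such that all of $V_d$ is off after time*

$$t_0+\frac3\kappa\log N(z_0)+O(\log n).$$

*Proof.* Rescale $x$ so that $\theta=1$. The trajectory stays nonnegative, so $U\ge-1$. Put $t_1=t_0+\log(2+2/\eta)$. For $t\ge t_1$, Lemma 3 and (3.1) give $U\ge\eta/2$. Also $y_i\le1-(1-\varepsilon)x_j$ for $i\ne j$, so

$$x_j\le X_+:=\frac{1+4an}{1-\varepsilon}.$$

Put $X_-=\eta/(2an)$, so that $X_+/X_-=O(n^3)$. Let $d$ be the least positive integer with

$$c\rho^{d+1}X_+/X_-\le\kappa/3 .$$

Then $d=O(\log n)$.

Suppose a vertex of $V_d$ is on at time $t_1+s$, where $s\geq 0$. By Lemma 4, some vertex of $V_d$ is on at every time in $J=[t_1,t_1+s]$. Let $X=\max_{i\in V_d}x_i$. A vertex $i\in V_d$ that is on satisfies $U<ax_i+c(Ax)_i\le anX$. Thus $X\ge X_-$ on $J$. Define

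$$\omega=\min(U/X,\,a).$$

**Step 1: an upper bound on $\int_J\omega$.** For $i\in V_d$ we have $U\ge\omega x_i$. Hence

$$\dot x_i\le-x_i+[ax_i-U]_++c(Ax)_i\le(\delta-\omega)x_i+c(Ax)_i .$$

The matrix $A$ is nonnegative, and $V_d$ contains the in-neighbors of its members. Comparison with the linear system therefore gives

$$x_i(t_1+s)\le X_+\exp\Big(\delta s-\int_J\omega\Big)\,(e^{csA}\mathbf 1)_i .$$

Since $(cs)^r/r!\le z_0^re^{cs/z_0}$, the last factor is at most $e^{\kappa s/3}p_i(z_0)\le e^{\kappa s/3}N(z_0)$. Using $X(t_1+s)\ge X_-$, we obtain

$$\int_J\omega\le\Big(\delta+\frac\kappa3\Big)s+\log N(z_0)+O(\log n).\tag{3.3}$$

**Step 2: a lower bound on $\int_J\omega$.** For each path $i_0\to\dots\to i_d$, consider

$$\ell=\sum_{r=0}^d\rho^rx_{i_r}.$$

Let $\Lambda$ be the maximum of $\ell$ over these paths. Each vertex of $V_d$ starts such a path, so $X\le\Lambda\le X_+/(1-\rho)$.

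From $\dot x_i\ge\delta x_i+c(Ax)_i-U$ we get

$$\dot\ell\ge(\delta+c\rho)\ell-c\rho^{d+1}X_+-\frac U{1-\rho}.$$

The function $\Lambda$ is locally Lipschitz, and almost everywhere its derivative equals that of a maximizing $\ell$. By the choice of $d$,

$$(1-\rho)\frac{\dot\Lambda}{\Lambda}\ge\delta+\frac{2\kappa}3-\frac UX .$$

The inequality $\dot x\ge-x$ also gives

$$(1-\rho)\frac{\dot\Lambda}{\Lambda}\ge\rho-1\ge\delta+\frac{2\kappa}3-a .$$

Together these say that $(1-\rho)\dot\Lambda/\Lambda\ge\delta+2\kappa/3-\omega$. Integrating,

$$\int_J\omega\ge\Big(\delta+\frac{2\kappa}3\Big)s-O(\log n).\tag{3.4}$$

Comparing (3.3) with (3.4) gives $\kappa s/3\le\log N(z_0)+O(\log n)$. ∎

## 3.5 The Global Solution

*Proof of Theorem 2.* (a) Apply Lemma 5 to the vertices of heights $m,m-1,\dots,1$ in turn. This gives $T\le t_0+m\Delta$. The remaining claims follow from Proposition 1 and Lemma 6.

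(b) Apply Proposition 2, and then apply Lemma 5 to the heights $\min(m,d-1),\dots,1$. This gives

$$T\le2\log(1+S)+O\big(\log N(z_0)+\min(m,\log n)\log n\big).\tag{3.5}$$

Let $k_h$ be the number of vertices of height $h$. A path is determined by its vertex set and has at most one vertex of each height. By the arithmetic–geometric mean inequality,

$$N(z_0)\le\prod_{h=0}^m(1+z_0k_h)\le\Big(1+\frac{z_0n}{m+1}\Big)^{m+1}.$$

Hence $\log N(z_0)=O(m\log(2n/m))$.

If $m\le\sqrt n$, then $m\log n\le2m\log(2n/m)$. If $m>\sqrt n$, then $\log^2n=O(m)$. In both cases the last term of (3.5) is $O(m\log(2n/m))$, and so is $\log n$. Finally, $S\le an$ on $[0,\theta]^n$. ∎

# Chapter 4 | DAGs with Slow Decisions

We now show that the logarithmic delay can occur again and again along one trajectory.

**Theorem 3.** *For all $\delta>0$ and $0<\varepsilon<\delta/(1+\delta)$, there is $c_0>0$ with the following property. For every $1\le m<n$, some DAG with $n$ vertices and maximum path length $m$ has a trajectory with $x(0)\in[0,\theta]^n$ and*

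$$T\ge c_0\,m\log(2n/m).$$

## 4.1 Chains of Parallel Paths

Take a finite sequence of vertices called **hubs**. Join each hub to the next by $k$ internally disjoint directed paths of length three. Number the layers $0,1,2,\dots$, so that layer $l$ is a hub if $3\mid l$ and has $k$ vertices otherwise.

Throughout, $k$ is large in terms of $\varepsilon$ and $\delta$. The notation $o(1)$ refers to $k\to\infty$, uniformly in time and in the number of layers. Scaling $x$ and $\theta$ together does not affect $T$, so we take $\theta=ak$. Then $H=a(P-k)$.

We use states that are constant on layers, with firing rates $X_l$ and inputs $Y_l$. Equation (3.1) becomes

$$Y_l=aX_l+cd_lX_{l-1}-U,\qquad\dot Y_l=\phi(Y_l)+cd_l[Y_{l-1}]_+-H.\tag{4.1}$$

Here the in-degree $d_l$ is $k$ for hubs and $1$ for other layers, except that it is $0$ for the first hub.

**Definition 3.** A state is **primed at hub $l$** if all earlier layers are off and

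$$k^{1/4}\le Y_l\le k^{2/5},\qquad Y_{l+2}\le-c/2,\qquad X_j=0\ \text{ for all }j\ge l+2 .$$

We start from

$$X_1=1-\frac{k^{-2/3}}a,\qquad X_0=\frac{k^{1/3}+aX_1-1}{1-\varepsilon},\qquad X_l=0\ \ (l\ge2).$$

This state lies in the box $0\le x_i\le\theta$. It has

$$Y_0=k^{1/3},\qquad Y_1=1,\qquad U=\frac{c\,k^{1/3}}{1-\varepsilon}+O(1),\qquad H=ak^{1/3},$$

so it is primed at hub $0$.

Along its trajectory $H\ge0$, and therefore $U>0$. It follows that layers turn on in order. Indeed, if $X_j=0$ for all $j\ge l$, this remains true as long as layer $l$ is off. Meanwhile $Y_j=-U<0$ for $j>l$.

**Lemma 7.** *As long as the hub sum $\sum_{3\mid l}[Y_l]_+$ has not exceeded $\sqrt k$,*

$$\sum_{3\nmid l}[Y_l]_+=1+O(k^{-1/2}).\tag{4.2}$$

*In particular, $Y_l\le2$ and $X_l\le2$ in the non-hub layers.*

*Proof.* Since $P\ge k$, some non-hub layer is on, so $|\sigma|\ge k$. Hubs have out-degree at most $k$, and other vertices have out-degree $1$. By (3.2),

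$$\dot P\le(\delta+c)(k+H/a)+ck^{3/2}-kH.$$

This is negative when $H\ge2c\sqrt k$. Thus $0\le H\le2c\sqrt k$ persists, and $P=k+O(\sqrt k)$. Subtracting the hub sum and dividing by $k$ gives (4.2). The bound on $X_l$ follows from $\dot X_l=-X_l+[Y_l]_+$. ∎

We carry out the next two proofs up to the first time the hub sum reaches $\sqrt k$. Their estimates keep it below $2k^{2/5}$, so that time does not occur during either phase. We shift indices so that the primed hub is layer $0$, and we assume that at least five layers follow it.

## 4.2 The Slow Phase

**Lemma 8.** *Suppose the trajectory is primed at hub $0$ at time $0$. Let $t_s$ be the first time that $Y_2=0$. Then*

$$\frac{\log k}{5\varepsilon}<t_s<\infty,$$

*and the hub is on throughout $[0,(\log k)/(5\varepsilon)]$. At time $t_s$,*

$$c[Y_0]_+\le\varepsilon(1-\varepsilon)+o(1),\qquad U=c+o(1).\tag{4.3}$$

*Proof.* Until $t_s$, only layers $0$ and $1$ can be on. So $Y_1=1+o(1)$ by (4.2). While the hub is on,

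$$\frac d{dt}(Y_0-Y_1)=-\varepsilon Y_0-\delta Y_1.\tag{4.4}$$

Thus $\xi=Y_0-Y_1+1$ satisfies $\dot\xi=-\varepsilon\xi-\delta+o(1)$. Once off, the hub stays off by Lemma 4. Therefore $[Y_0]_+=\psi+o(1)$, where

$$\psi(t)=\Big[\Big(Y_0(0)+\frac\delta\varepsilon\Big)e^{-\varepsilon t}-\frac\delta\varepsilon\Big]_+ .$$

Similarly, $\frac d{dt}(Y_2-Y_1)=-Y_2+\varepsilon Y_1-c[Y_0]_+$ gives

$$Y_2(t)=e^{-t}Y_2(0)+\int_0^te^{-(t-s)}\big(\varepsilon-c\psi(s)\big)\,ds+o(1).\tag{4.5}$$

For $t\le(\log k)/(5\varepsilon)$ we have $\psi\ge k^{1/20}-\delta/\varepsilon$. On this interval the hub is on, and (4.5) gives $Y_2\le-c/2+o(1)$.

On the other hand, $\psi$ eventually vanishes. If $t_s$ were infinite, (4.5) would give $Y_2(t)>\varepsilon/2$ for large $t$, a contradiction.

For $s\le t_s$ we have $\psi(s)\ge e^{\varepsilon(t_s-s)}\psi(t_s)$. Evaluating (4.5) at $t_s$ therefore yields

$$0\le\varepsilon-c\psi(t_s)\frac{1-e^{-(1-\varepsilon)t_s}}{1-\varepsilon}+o(1).$$

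This proves the first part of (4.3). Finally, $\dot X_1=-X_1+1+o(1)$ gives $X_1(t_s)=1+o(1)$, and $Y_2(t_s)=0$ says that $U=cX_1$. ∎

## 4.3 The Fast Phase

The bound (4.3) forces the input of layer $2$ to rise at a definite rate. Its $k$ vertices then drive the next hub to a level of order $k^{1/3}$.

**Lemma 9.** *Within time $O(k^{-1/3})$ after $t_s$, the trajectory is primed at hub $3$.*

*Proof.* Reset $t_s$ to be time $0$. Then

$$Y_1(0)=1+O(k^{-1/2}),\qquad Y_2(0)=0,\qquad Y_3(0)=Y_4(0)=-c+o(1).$$

Let $h=k^{-1/3}$, and let $t_f$ be the first time that $Y_1=0$. We work on $I=[0,\min(t_f,Kh)]$, where the constant $K$ will be chosen below. Once $Kh\le1$, the constants in our $O(\cdot)$ terms do not depend on $K$.

**Step 1: the outer layers.** On $I$ we have $X_4\le2t$ and $U\ge e^{-t}U(0)$. As long as layer $5$ has been off,

$$Y_5=cX_4-U\le-c+o(1).$$

So it stays off on $I$, and $X_l=0$ for $l\ge5$.

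While hub $0$ is on, (4.4) gives $Y_0\le Y_0(0)-Y_1(0)+Y_1$. Hence the bound on $c[Y_0]_+$ in (4.3) holds throughout $I$. Since $\varepsilon(1-\varepsilon)<c$, the hub is off at $t_f$ if $t_f\in I$.

**Step 2: upper bounds.** Let $D_l=Y_l-Y_1$. By (4.1),

$$\begin{aligned}\dot D_2&=\phi(Y_2)+\varepsilon Y_1-c[Y_0]_+,\\ \dot D_3&=\phi(Y_3)+ck[Y_2]_++O(1),\\ \dot D_4&=\phi(Y_4)+c[Y_3]_++O(1).\end{aligned}$$

Here $0\le\phi(Y_l)\le a(|D_l|+2)$. Grönwall's inequality and (4.2) give, in order,

$$D_2=-1+O(t+k^{-1/2}),\qquad[Y_2]_+=O(t+k^{-1/2}),$$

$$D_3=O(1+kt^2),\qquad D_4=-1-c+o(1)+O(kt^3).$$

Consequently there is $c_1>0$, independent of $K$, such that $Y_4<0$ for $t\le c_1h$ in $I$. Take $K>c_1$. For these times, (4.2) reads

$$Y_1+[Y_2]_+=1+O(k^{-1/2}).$$

So $Y_1=1+o(1)$, and in particular $t_f>c_1h$.

**Step 3: lower bounds.** On $[0,c_1h]$,

$$\dot D_2\ge\varepsilon-\varepsilon(1-\varepsilon)-o(1)\ge\varepsilon^2/2.$$

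It follows that

$$2[Y_2]_+\ge D_2+Y_1+[Y_2]_+\ge\varepsilon^2t/2-O(k^{-1/2}).$$

Integrating the equation for $D_3$ gives $D_3(c_1h)\ge2c_2k^{1/3}$, with $c_2>0$ independent of $K$. Since $\dot D_3\ge-O(1)$, we have $Y_3\ge c_2k^{1/3}$ on the rest of $I$. There,

$$2\ge D_4(t)\ge c\,c_2\,(t/h-c_1)-O(1).$$

For a large enough constant $K$, this fails at $t=Kh$. Hence $t_f<Kh$.

At time $t_f$, hub $0$ is off, $Y_1=0$, and $Y_2=D_2<0$. The earlier layers are off by Lemma 4. The input $Y_3$ lies between two positive constant multiples of $k^{1/3}$. Step 1 supplies the remaining conditions of Definition 3. ∎

## 4.4 The Lower Bound

*Proof of Theorem 3.* Let $k=\lfloor(n-1)/m\rfloor$. Choose $k_0\ge3$ so that the preceding arguments apply for $k\ge k_0$.

**Case 1: $k\ge k_0$.** In a chain with more than $m+6$ layers, Lemmas 8 and 9 apply alternately. Let $G$ consist of layers $0,\dots,m$, which contain at most $1+mk\le n$ vertices. Add isolated vertices to reach size $n$.

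Isolated vertices started at zero have input $-U<0$ and stay at zero. So the trajectory of the long chain gives a trajectory of $G$ until layer $m+1$ turns on. This period includes the slow phase of every hub $3r\le m-1$. There are $\lceil m/3\rceil$ such hubs, and none is a sink of $G$.

Since $\mathcal T$ is forward invariant and $2n/m\le2(k+1)\le k^2$,

$$T\ge\frac m3\cdot\frac{\log k}{5\varepsilon}\ge\frac{m\log(2n/m)}{30\varepsilon}.$$

**Case 2: $k<k_0$.** Now $n\le k_0m$, so a lower bound of order $m$ suffices. Take the path $0\to1\to\dots\to m$ together with isolated vertices. Set $\theta=1$, start vertex $0$ at rate $1$, and start all others at zero.

Initially $H$ and $U$ are positive, so $U>0$ forever. The isolated vertices stay off, and $\dot x\le\delta x+cAx$. Hence

$$x_l(t)\le e^{\delta t}\frac{(ct)^l}{l!}\le e^{-l}e^{(\delta+ec)t}.$$

At time $T$, only vertex $m$ is on, and so

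$$\frac1a\le y_m\le a(x_m+x_{m-1})\le2a\,e^{1-m}e^{(\delta+ec)T}.$$

Thus $T\ge(m-O(1))/(\delta+ec)$. This proves the claim for all but finitely many pairs $(n,m)$. For those pairs $T>0$, because vertex $0$ starts on, and we decrease $c_0$ accordingly. ∎

# Chapter 5 | Decision Boundaries and Decision-Making Bias

## 5.1 The Full Basins of Attraction

Let $\Phi_t$ be the flow of the CTLN. The vector field is globally Lipschitz, so $\Phi_t$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$. Let $\mathcal C_\tau$ be the relatively open polyhedral cone on which the highest-scoring sinks are exactly those of $\tau$.

**Corollary 2.** *Fix $S>0$, and let $\Omega=\{x:\|Wx\|_\infty<S\theta\}$. If $t$ is at least the bound in Theorem 2(a), then*

$$\mathcal B_\tau\cap\Omega=\Phi_t^{-1}(\mathcal C_\tau)\cap\Omega .$$

*Consequently, $\mathcal B_\tau$ is a Lipschitz submanifold of codimension $|\tau|-1$, with closure $\bigcup_{\tau'\supseteq\tau}\mathcal B_{\tau'}$. Almost every initial condition converges to the attractor of a single sink.*

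*Proof.* The identity follows from Theorem 2(a). For a sink $i$, the variable $x_i$ occurs in $q_i$ and in no other score, so the scores are linearly independent. Hence $\mathcal C_\tau$ is open in a subspace of codimension $|\tau|-1$, with closure $\bigcup_{\tau'\supseteq\tau}\mathcal C_{\tau'}$.

Bi-Lipschitz maps carry these cones to Lipschitz submanifolds, and they preserve closures and null sets. The open sets $\Omega$ exhaust $\mathbb R^n$, so the conclusions hold globally. ∎

**Remark 2.** A balanced state solves $Wx=-\theta\mathbf 1$, so it has $S=1$ even if some of its coordinates are negative. Its limit is therefore given exactly by the scores at an explicit time depending only on $n,m,\varepsilon,\delta$. This bears on Question 3 of [1], although the rule requires integrating the network up to that time.

## 5.2 Basins Near the Saddle Point

Suppose $G$ has at least two sinks, and let $x^*$ be the fixed point supported on all of them. As in [1, Chapter 5], intersect a small Euclidean ball about $x^*$ with the nonnegative orthant. Let $\mathcal F_i$ be the fraction of this set, by volume, that lies in $\mathcal B_{\{i\}}$.

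**Theorem 4.** *In every sufficiently small ball about $x^*$, the sets $\mathcal B_\tau$ and $\mathcal C_\tau$ coincide. If $g_1,\dots,g_n$ are independent standard Gaussians, then*

$$\mathcal F_i=\Pr\Big[g_i+\gamma\sum_{j\to i}|g_j|>g_l+\gamma\sum_{j\to l}|g_j|\ \text{ for all sinks }l\ne i\Big].$$

*If $G$ has exactly two sinks, $1$ and $2$, then $\mathcal F_1>\mathcal F_2$ if and only if $\operatorname{indeg}(1)>\operatorname{indeg}(2)$.*

*Proof.* Let $s$ be the number of sinks. At $x^*$,

$$H=U=\frac{\delta\theta}{as-\delta}>0,$$

and every non-sink has input $-U$. So $x^*$ is an interior point of $\mathcal T$, and Proposition 1 gives the first claim.

The scores are linear and agree at $x^*$, so their ranking depends only on the direction of $x-x^*$. In a small ball, nonnegativity constrains only the non-sink coordinates. For a uniformly chosen point, this direction is therefore distributed as that of the vector with entries $g_i$ at sinks and $|g_j|$ at non-sinks. This proves the formula.

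With two sinks, common in-neighbors cancel. Let $d_1$ and $d_2$ count the remaining in-neighbors of each sink. Then $\mathcal F_1$ is strictly increasing in $d_1$ and strictly decreasing in $d_2$. By symmetry, it equals $1/2$ when $d_1=d_2$. ∎

**Example: the decoy effect.** For sinks $1,2$ and the single edge $3\to1$,

$$\mathcal F_1=\frac12+\frac1\pi\arctan\frac\gamma{\sqrt2}.$$

For $\varepsilon=1/4$ and $\delta=1/2$, this is about $0.608$.

**Example: three sinks.** Give sink $1$ its own $d$ sources, and let sinks $2$ and $3$ share $d+1$ other sources. The central limit theorem gives $\mathcal F_1\to1/2$ as $d\to\infty$. By symmetry, $\mathcal F_2=\mathcal F_3\to1/4$. With three sinks, the one of smallest in-degree can thus have the largest local basin.

# Chapter 6 | Conclusions and Open Questions

Every chamber of a DAG CTLN can be solved through path polynomials. For uniform input, each trajectory uses finitely many of these solutions, and its outcome is fixed once it reaches the terminal region. From $[0,\theta]^n$, the worst-case time to get there is $\Theta(m\log(2n/m))$. The switching times are still roots of transcendental equations, and we have not obtained closed formulas for the volumes of the full basins.

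### Open Questions

**Question 1:** How many times can a trajectory change chamber?

We have bounded the decision time. We do not know whether the number of switches is polynomial in $n$.

**Question 2:** Is $T=O(\log N(z))$ on $[0,\theta]^n$ for some $z=z(\varepsilon,\delta)$?

This would remove the last term of (3.5). For graphs of bounded in-degree, it would improve our bound from $O(m+\log^2n)$ to $O(m+\log n)$.

**Question 3:** Which heterogeneous inputs admit a version of Theorem 2?

Theorem 1 allows any input vector, but the comparisons in Chapter 3 use the fact that all neurons receive the same drive.
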